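\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\At}{\mathsf{At}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\ve}{\boxminus^{\mathrm{ve}}}
\newcommand{\na}{\boxminus^{\mathrm{na}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathbb{F}}

\title{Small conflicts or small repairs: a trichotomy for inconsistent
subsignatures over finite constraint languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thimm and Ribeiro \cite{TR} describe an inconsistent knowledge base by its minimal inconsistent and its maximal consistent subsignatures. We ask how the sizes of these objects are related: if more than $\eps n$ of the $n$ atoms must be forgotten to restore consistency, how large can the smallest inconsistent subsignature be? We consider every fixed finite constraint language on a finite domain, and every forgetting operator between formula-wise variable elimination and the deletion of all affected formulas. For small fixed $\eps$ there are three cases. The answer is bounded independently of $n$ for languages of width~1, lies between $\Omega(\log n)$ and $(\log n)^{O(1/\eps)}$ for the other languages of bounded width, and is $\Theta(n)$ for all remaining languages. The upper bounds come with a polynomial-time algorithm and do not restrict how often an atom occurs. A three-valued language shows that an exponent of order $1/\eps$ is necessary. We obtain the same trichotomy for minimal inconsistent subsets and draw consequences for inconsistency measurement and paraconsistent reasoning.
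\end{abstract}

\section{Introduction}
Two basic quantities of an inconsistent knowledge base are the size of its smallest \emph{conflict} and the size of its smallest \emph{repair}. The first says how much one has to read to see that something is wrong. The second says how much one has to give up. A common intuition, often illustrated by the lottery paradox, is that the two pull in opposite directions: if all conflicts are large, the inconsistency is mild. This intuition is built into several inconsistency measures \cite{Knight,HK}.

Following the forgetting-based approach of Lang and Marquis \cite{LM}, Thimm and Ribeiro \cite{TR} locate conflicts and repairs in the signature. A conflict is a set of atoms on which the knowledge base stays inconsistent when all other atoms are forgotten, and a repair is a set of atoms whose forgetting restores consistency. They show that the minimal repairs are the minimal hitting sets of the minimal conflicts. This duality does not justify the intuition above, because a family of large sets may well have only large hitting sets.

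In this paper, we determine for which knowledge bases the intuition is right, in terms of the types of formulas that they use. Fix a finite \emph{language} $\Gamma$ of such types, for instance Horn clauses of length three or any finite set of relations on a finite domain. Consider knowledge bases over $\Gamma$ with $n$ atoms in which every repair has more than $\eps n$ atoms, for a small $\eps>0$. We prove that the worst-case size of the smallest conflict is
\begin{itemize}
\item at most $2^{O(1/\eps)}$ if arc consistency decides consistency over $\Gamma$ (\emph{width 1}),
\item between $\Omega(\log n)$ and $(\log n)^{O(1/\eps)}$ if only a stronger form of local consistency checking does (\emph{bounded width}), and
\item $\Theta(n)$ otherwise.
\end{itemize}
So there is no intermediate behaviour such as $\sqrt n$. If severe inconsistency over $\Gamma$ always has an explanation of sublinear size, it always has one of polylogarithmic size.

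For the deletion of formulas, the first and third case have close precursors \cite{BodKral,KOTYZ,BOT,Fei}, and special cases of the second are classical, namely odd cycles and 2-CNF formulas \cite{Komlos,KPRT}. The closest general results concern property testing when each atom occurs a bounded number of times. Fei \cite{Fei} proved that languages without bounded width need linearly many queries, and Yoshida \cite{Yoshida} proved that sublinearly many suffice for bounded width. A bound on queries cannot give a polylogarithmic bound on conflicts, since already 2-colourability needs $\Omega(\sqrt n)$ queries \cite{GR}. The main new parts of our work are the polylogarithmic bound for all languages of bounded width, which holds for forgetting atoms with any number of occurrences, and the proof that its exponent has the right order.

Our contributions are the following.
\begin{enumerate}
\item We introduce \emph{local} forgetting operators, which include both operators of \cite{TR}, and state the trichotomy for all of them (Section~\ref{sec:local}).
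\item For bounded width, we give a polynomial-time algorithm that finds a small conflict or a small repair (Section~\ref{sec:upper}).
\item We prove the lower bounds and transfer the trichotomy to inconsistent subsets (Section~\ref{sec:lower}).
\item We show that each of the bounds $2^{O(1/\eps)}$ and $(\log n)^{O(1/\eps)}$ is attained by some language, up to the constant in the exponent (Section~\ref{sec:tight}).
\item We derive inequalities for inconsistency measures (Section~\ref{sec:im}), and spell out the propositional case and its meaning for Priest's three-valued logic (Section~\ref{sec:lp}).
\end{enumerate}
Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:conc} discusses further related work.

\section{Preliminaries}\label{sec:prelim}
Atoms take values in a finite set $A$. A \emph{language} $\Gamma$ is a finite set of non-empty relations of positive arity on $A$. We write $d=|A|$ and let $r$ be the largest arity in $\Gamma$. A \emph{formula over} $\Gamma$ is an expression $R(x_1,\ldots,x_k)$ with $R\in\Gamma$ and atoms $x_1,\ldots,x_k$. An interpretation $\omega$ maps atoms to $A$, and is a \emph{model} of this formula if $(\omega(x_1),\ldots,\omega(x_k))\in R$. Entailment $\models$ and consistency are defined as usual, and $\At(F)$ is the set of atoms occurring in $F$.
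\begin{definition}
A \emph{knowledge base} over $\Gamma$ is a finite set of formulas over $\Gamma$, each of which has a model.
\end{definition}
The \emph{propositional} case is $d=2$. Here we may think of $\Gamma$ as a finite list of propositional formulas whose atoms can be replaced by arbitrary atoms. Logarithms are binary, $[N]=\{1,\ldots,N\}$, and all constants, including those in $O$, $\Omega$ and $\Theta$, depend on $\Gamma$ only.

We need some notions from constraint satisfaction, see \cite{BKW} for an introduction. A family $D$ of non-empty \emph{domains} $D(x)\subseteq A$ is \emph{arc consistent} for a set of formulas if, for each formula $R(x_1,\ldots,x_k)$ and each $j$, the $j$-th projection of $R\cap(D(x_1)\times\cdots\times D(x_k))$ equals $D(x_j)$. The language $\Gamma$ has \emph{width 1} if every finite set of formulas over $\Gamma$ with an arc consistent family is consistent. It has \emph{bounded width} if the inconsistent sets of formulas over $\Gamma$ are recognised by a Datalog program or, equivalently, by the $k$-consistency algorithm for some fixed $k$ \cite{FV}. Width~1 implies bounded width.

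A relation is \emph{pp-definable} if it can be defined from $\Gamma$ and equality by conjunction and existential quantification. For a finite non-empty set $Y$, a map $f:A^Y\to A$ is a \emph{polymorphism} if $(f(g_1),\ldots,f(g_k))\in R$ whenever $R\in\Gamma$ and $(g_1(y),\ldots,g_k(y))\in R$ for all $y\in Y$. Its \emph{minor} along $\pi:Y\to Y'$ is the polymorphism $A^{Y'}\to A$, $h\mapsto f(h\circ\pi)$. A language is a \emph{core} if all its unary polymorphisms are bijective. Restricting $\Gamma$ to a smallest image of a unary polymorphism gives \emph{the core of} $\Gamma$, over which the same sets of formulas are consistent.

\begin{fact}[\cite{FV,DP,LZ}]\label{fact:closure}
Width 1 and bounded width are preserved when passing to the core and when adding finitely many pp-definable relations.
\end{fact}

Given domains $D$, let $\Mod_D(\phi)$ be the set of models $\omega:\At(\phi)\to A$ of $\phi$ with $\omega(x)\in D(x)$ for all $x$. A \emph{step} from $x$ to $y$ is a triple $s=(x,\phi,y)$ with $x,y\in\At(\phi)$, where $x=y$ is allowed. For $B\subseteq D(x)$ put
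\[
B+s=\{\omega(y)\mid \omega\in\Mod_D(\phi),\ \omega(x)\in B\}.
\]
A \emph{walk} is a sequence of steps, each starting where the previous one ends. For a walk $p$, the set $B+p$ is obtained by applying its steps in order. We write $p+q$ for concatenation and $jp$ for $j$ repetitions of a closed walk $p$.

\begin{fact}[Kozik \cite{Kozik}; see also {\cite[Theorem~5]{BradyEx}}]\label{fact:pq}
Let $\Gamma$ be a core of bounded width. Let $I$ be a finite set of formulas, none of which repeats an atom, with an arc consistent family $D$, and let all relations in $I$ and all domains be pp-definable from $\Gamma$. Suppose that for every atom $x$, every $a\in D(x)$ and all closed walks $p,q$ at $x$ there is $j\geq 0$ with $a\in\{a\}+j(p+q)+p$. Then $I$ is consistent.
\end{fact}

A \emph{weak near-unanimity operation} is an operation $f$ with $f(a,\ldots,a)=a$ for which $f(a,\ldots,a,b,a,\ldots,a)$ does not depend on the position of $b$.

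\begin{fact}[\cite{BK14,BOP}; see also \cite{BKW}]\label{fact:affine}
If $\Gamma$ has weak near-unanimity polymorphisms of all arities $k\geq3$, it has bounded width. If $\Gamma$ does not have bounded width, there are a finite prime field $\FF$ and a map $\xi$ that assigns to each polymorphism $f:A^Y\to A$ a vector $\xi_f\in\FF^Y$ such that $\sum_{y}\xi_f(y)=1$ and
\[
\xi_{f'}(y')=\sum_{y:\,\pi(y)=y'}\xi_f(y)\qquad\text{whenever $f'$ is the minor of $f$ along $\pi$.}
\]
\end{fact}

\section{Local forgetting and the size of conflicts}\label{sec:local}
A forgetting operator $\boxminus$ turns a knowledge base $K$ and a set $Z\subseteq\At(K)$ into a set $K\boxminus Z$ of formulas on $\At(K)\setminus Z$, not necessarily over $\Gamma$. Two operators are studied in \cite{TR}. \emph{Variable elimination} quantifies the atoms of $Z$ in each formula separately, so $K\ve Z=\{\exists Z\,\phi\mid\phi\in K\}$. \emph{Naive forgetting} $\na$, which applies to propositional formulas, quantifies each occurrence of an atom of $Z$ separately. A third option is to delete every affected formula, which gives
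\[
K-Z=\{\phi\in K\mid\At(\phi)\cap Z=\emptyset\}.
\]
\begin{definition}
A forgetting operator $\boxminus$ is \emph{local} if $K\ve Z\models K\boxminus Z$ and $K\boxminus Z\models K-Z$ for all $K$ and $Z$.
\end{definition}
All three operators are local. For $\na$, note that giving all occurrences of an atom the same value is one of the permitted choices, and that formulas avoiding $Z$ are unchanged.

As in \cite{TR}, a set $S\subseteq\At(K)$ is a \emph{consistent subsignature} if $K\boxminus(\At(K)\setminus S)$ is consistent, and an \emph{inconsistent subsignature} otherwise.
\begin{definition}
Let $\ell^\boxminus(K)$ be the least size of an inconsistent subsignature of $K$ (infinite if there is none). Let $c^\boxminus(K)$ be the least size of a set $Z$ for which $K\boxminus Z$ is consistent. Put
\[
\Lambda^\boxminus_\Gamma(n,\eps)=\max\{\ell^\boxminus(K)\mid K\text{ is over }\Gamma,\ |\At(K)|\leq n,\ c^\boxminus(K)>\eps n\},
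\]
where $\max\emptyset=0$.
\end{definition}
Thus $\ell^\boxminus(K)$ is the size of a smallest minimal inconsistent subsignature, and $|\At(K)|-c^\boxminus(K)$ is the size of a largest maximal consistent one.

\begin{example}
The chain $\{a_1,\ a_1\to a_2,\ \ldots,\ a_{t-1}\to a_t,\ \neg a_t\}$ has $\ell^\boxminus=t$ and $c^\boxminus=1$. A disjoint union of $n/t$ such chains has $\ell^\boxminus=t$ and $c^\boxminus=n/t$, in line with the intuition from the introduction. Now take the facts $a_1,\ldots,a_{2t}$ and all negative clauses on $t+1$ of these atoms. Then $\ell^\boxminus=t+1$ and $c^\boxminus=t$. So some restriction such as the finiteness of $\Gamma$ is needed, even for Horn clauses.
\end{example}

Our main result is the following.
\begin{theorem}\label{th:main}
For every finite language $\Gamma$ on a finite domain there are $C,\gamma>0$ such that the following holds for every local forgetting operator $\boxminus$, all $n\geq C$ and all $0<\eps\leq\gamma$.
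\begin{enumerate}
\item If $\Gamma$ has width 1, then $\Lambda^\boxminus_\Gamma(n,\eps)\leq 2^{C/\eps}$.
\item If $\Gamma$ has bounded width but not width 1, then $\gamma\log n\leq\Lambda^\boxminus_\Gamma(n,\eps)\leq(\log n)^{C/\eps}$.
\item If $\Gamma$ does not have bounded width, then $\gamma n\leq\Lambda^\boxminus_\Gamma(n,\eps)\leq n$.
\end{enumerate}
\end{theorem}
The theorem follows from Corollary~\ref{cor:upper} and Propositions~\ref{prop:log} and~\ref{prop:linear} below. Although the result of $\na$ depends on how formulas are written, the case into which a language falls depends only on their models.

\section{Finding a small conflict or a small repair}\label{sec:upper}
We prove the upper bounds with weights on the atoms, which will be useful in the applications.
\begin{theorem}\label{th:alg}
Let $\Gamma$ have bounded width. There is a constant $C$ such that the following holds with $\kappa(n,\eps)=2^{C/\eps}$ if $\Gamma$ has width 1, and with $\kappa(n,\eps)=(\log n)^{C/\eps}$ otherwise. Let $n\geq 4$ and $0<\eps<1$, let $K$ be a knowledge base over $\Gamma$ with at most $n$ atoms, and let $w$ assign non-negative weights of total $W$ to these atoms. Then there is
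\begin{enumerate}
\item an inconsistent set $F\subseteq K$ with $|F|\leq\kappa(n,\eps)$ and $|\At(F)|\leq\kappa(n,\eps)$, or
\item a set $Z\subseteq\At(K)$ with $w(Z)\leq\eps W$ such that $K\ve Z$ is consistent.
\end{enumerate}
For rational input, one of the two can be computed deterministically in time polynomial in the input size and $1/\eps$.
\end{theorem}
The algorithm first removes values that are refuted by short closed walks, for $O(1/\eps)$ rounds. Unless this yields a small conflict, some round changes little, and we forget the atoms that it changes. The remaining difficulty is that Fact~\ref{fact:pq} speaks about walks of every length. We forget a few more atoms so that the short walks control the long ones. This uses the region growing technique of \cite{LR,KPRT}, whose short proof we include.

\begin{lemma}\label{lem:regions}
Let $m\geq2$ and $0<\delta\leq1$. Let $G$ be a digraph on at most $m$ vertices with non-negative vertex weights of total at most $U$, where $U>0$. One can compute in polynomial time a vertex set $X$ of weight at most $\delta U$ with the following property: whenever $v,v'$ lie in the same strongly connected component of $G-X$, there is a path from $v$ to $v'$ of length at most $2\rho$, where $\rho=\lceil 2\delta^{-1}(2+\log m)\log m\rceil$.
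\end{lemma}
\begin{proof}
Add $U/m$ to every weight and call the new weights $w'$. Their total is at most $2U$. Put $\theta=\delta/(2\log m)$ and start with $X=\emptyset$.

Suppose that a strongly connected component $H$ of $G-X$ contains $v,v'$ such that the distance from $v$ to $v'$ in $H$ exceeds $2\rho$. In $H$, the out-ball of radius $\rho$ around $v$ and the in-ball of radius $\rho$ around $v'$ are disjoint, so one of them contains at most half of the vertices of $H$. Let $V_0\subseteq\cdots\subseteq V_\rho$ be the balls of radius $0,\ldots,\rho$ with that centre and direction. There is $j<\rho$ with $w'(V_{j+1}\setminus V_j)\leq\theta w'(V_j)$, since otherwise
\[
w'(V_\rho)\geq(1+\theta)^\rho\,U/m\geq2^{\theta\rho}\,U/m\geq4U.
\]
Add the non-empty set $V_{j+1}\setminus V_j$ to $X$, charge $\theta w'(y)$ to each $y\in V_j$, and repeat. The new component of a charged vertex lies inside $V_j$, so its size has at least halved. Hence each vertex is charged at most $\log m$ times, and in the end $w'(X)\leq\theta\cdot 2U\log m=\delta U$.
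\end{proof}

Fix $K,n,w,\eps$ as in Theorem~\ref{th:alg}. If $W=0$ we take $Z=\At(K)$, so let $W>0$. We may assume that $\Gamma$ is a core. Indeed, passing to the core preserves the width and the inconsistent subsets of $K$, and a model of $K\ve Z$ over the core is also one over $\Gamma$.

Let $T=\lceil2d/\eps\rceil$. If $\Gamma$ has width 1, let $L=1$. Otherwise let $L=2\rho+1$, with $\rho$ as in Lemma~\ref{lem:regions} for $m=2^dn$ and $\delta=\eps/2^{d+1}$, so that $L=O(\eps^{-1}\log^2n)$. Define $D_0(x)=A$ and
\[
D_{i+1}(x)=\{a\in D_i(x)\mid a\in\{a\}+p\text{ for all closed walks $p$ at $x$ of length at most }L\},
\]
where the walks use formulas of $K$ and $+$ refers to the domains $D_i$. For a fixed $p$, the condition $a\in\{a\}+p$ is pp-definable from $\Gamma$ and the domains $D_i$, using one copy of a formula for each step. By induction, all sets $D_i(x)$ are pp-definable from $\Gamma$.

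\begin{lemma}\label{lem:cert}
If $a\in A\setminus D_i(x)$, there is $F\subseteq K$ with $|F|\leq(2drL)^i$ that has no model $\omega$ with $\omega(x)=a$.
\end{lemma}
\begin{proof}
There is nothing to prove for $i=0$. For the induction step it suffices to consider $a\in D_i(x)\setminus D_{i+1}(x)$. Let $p$ be a closed walk at $x$ of length at most $L$ with $a\notin\{a\}+p$. Let $F$ consist of the formulas on $p$ and, for each atom $y$ of these formulas and each $b\notin D_i(y)$, the set that the induction hypothesis gives for $y$ and $b$. Then $|F|\leq L+Lrd(2drL)^i\leq(2drL)^{i+1}$. A model $\omega$ of $F$ restricts to an element of $\Mod_{D_i}(\phi)$ for every formula $\phi$ on $p$. Hence $\omega(x)\in\{\omega(x)\}+p$, and so $\omega(x)\neq a$.
\end{proof}

Assume for now that all sets $D_T(x)$ are non-empty. The domain of an atom shrinks in at most $d$ rounds. So there is $i<T$ such that
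\[
Z_1=\{x\mid D_{i+1}(x)\neq D_i(x)\}\quad\text{satisfies}\quad w(Z_1)\leq dW/T\leq\eps W/2 .
\]
From now on let $D=D_i$ and let $+$ refer to $D$. By the definition of $Z_1$,
\begin{equation}\label{eq:short}
a\in\{a\}+p\quad\text{for all $x\notin Z_1$, $a\in D(x)$ and closed walks $p$ at $x$ of length at most $L$.}
\end{equation}

If $\Gamma$ has width 1, let $Z=Z_1$. Otherwise consider the digraph $G$ whose vertices are the pairs $(x,B)$ with $x\notin Z_1$ and $\emptyset\neq B\subseteq D(x)$. It has an arc from $(x,B)$ to $(y,B+s)$ for every step $s$ from $x$ to an atom $y\notin Z_1$. The set $B+s$ is non-empty by \eqref{eq:short}, applied to the walks $(x,\phi,x)$. Give $(x,B)$ the weight $w(x)$ and apply Lemma~\ref{lem:regions} with $U=2^dW$ to obtain $X$. Let $Z$ consist of $Z_1$ and all atoms $x$ for which some $(x,B)$ lies in $X$. In both cases $w(Z)\leq\eps W$. Put $S=\At(K)\setminus Z$.

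\begin{lemma}\label{lem:key}
Suppose that $\Gamma$ does not have width 1. Let $x\in S$ and $a\in D(x)$, and let $p,q$ be closed walks at $x$ whose steps all start and end in $S$. Then $a\in\{a\}+j(p+q)+p$ for some $j$.
\end{lemma}
\begin{proof}
We first make two observations about vertices $(y,B)$ and $(y',B')$ in the same strongly connected component of $G-X$. By Lemma~\ref{lem:regions} there is a walk $t$ from $y'$ to $y$ of length at most $L-1$ with $B'+t=B$.
\begin{enumerate}
\item[(i)] If $y=y'$, then $B=B'$. Indeed, \eqref{eq:short} gives $B'\subseteq B'+t=B$, and the other inclusion is symmetric.
\item[(ii)] If $B'=B+s$ for a step $s$ from $y$ to $y'$, then for every $b\in D(y)\setminus B$ the set $\{b\}+s$ has an element outside $B'$. Indeed, \eqref{eq:short} gives $b\in\{b\}+s+t$, so $b\in\{b'\}+t$ for some $b'\in\{b\}+s$. If $b'$ were in $B'$, we would get $b\in B'+t=B$.
\end{enumerate}
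Every map from a finite set to itself has an idempotent power. So we can choose $j\geq1$ such that applying $j(p+q)$ is an idempotent map on the subsets of $D(x)$. Let $B=\{a\}+j(p+q)$. Then $B\neq\emptyset$ and $B+j(p+q)=B$. Following $j(p+q)$ from $(x,B)$ thus gives a closed walk in $G$. It avoids $X$ because its atoms lie in $S$, so it stays in one strongly connected component of $G-X$.

If $a\notin B$, then applying (ii) to each step of this walk in turn yields an element of $\{a\}+j(p+q)$ outside $B$, contrary to the definition of $B$. Hence $a\in B$. The closed walk also visits $(x,B+p)$, so $B+p=B$ by (i). Therefore $a\in B+p=\{a\}+j(p+q)+p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Suppose that $D_T(x)=\emptyset$ for some $x$. The union $F$ of the sets that Lemma~\ref{lem:cert} gives for $x$ and all $a\in A$ is inconsistent. It satisfies $|F|\leq d(2drL)^T$ and $|\At(F)|\leq r|F|$. For width 1 both numbers are $2^{O(1/\eps)}$. In the other case, if $\eps\geq1/\log n$, then $L=O(\log^3n)$ and both are $(\log n)^{O(1/\eps)}$. If $\eps<1/\log n$, we use $|F|\leq|K|\leq|\Gamma|n^r=2^{O(1/\eps)}$ instead.

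Otherwise we construct $Z$ and $S$ as above. Form a set $I$ of formulas as follows. Each $\phi\in K$ with $\At(\phi)\cap S\neq\emptyset$ contributes a formula on the atoms $\At(\phi)\cap S$, each listed once, whose models are the restrictions of the elements of $\Mod_D(\phi)$. These relations are pp-definable from $\Gamma$. By \eqref{eq:short} for the walks $(x,\phi,x)$, the family $D$ is arc consistent for $I$.

If $\Gamma$ has width 1, then $I$ is consistent by Fact~\ref{fact:closure}. Otherwise, note that a step of $I$ acts on subsets exactly as the corresponding step of $K$ does, so $I$ is consistent by Lemma~\ref{lem:key} and Fact~\ref{fact:pq}. A model of $I$ is a model of $K\ve Z$, since the formulas of $K$ that avoid $S$ have models by assumption.

For the running time, consider the digraph on all pairs $(y,B)$ with $B\subseteq D_i(y)$, with arcs given by steps. A value $a$ is removed from $D_i(x)$ exactly if some pair $(x,B)$ with $a\notin B$ has distance at most $L$ from $(x,\{a\})$. Breadth-first search decides this and finds the walk used in Lemma~\ref{lem:cert}. Together with Lemma~\ref{lem:regions}, this gives $F$ or $Z$ in polynomial time.
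\end{proof}

\begin{corollary}\label{cor:upper}
Let $\Gamma$ have bounded width and let $\boxminus$ be local. Then $\Lambda^\boxminus_\Gamma(n,\eps)\leq\kappa(n,\eps)$ for all $n\geq4$ and $0<\eps<1$. Every inconsistent knowledge base $K$ over $\Gamma$ with $n\geq4$ atoms satisfies
\[
c^\boxminus(K)\cdot\log\ell^\boxminus(K)=O(n\log\log n),
\]
and for width 1 the right-hand side can be replaced by $O(n)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:alg} with unit weights. By locality, its second outcome gives $c^\boxminus(K)\leq\eps n$, and in its first outcome $\At(F)$ is an inconsistent subsignature. This proves the first claim. For the others take $\eps=c^\boxminus(K)/(2n)$.
\end{proof}

\section{Knowledge bases without small conflicts}\label{sec:lower}
All our lower bounds come from one random construction. It is a quantitative form of the argument of Erd\H{o}s \cite{Erdos} on girth and chromatic number, which Feder and Vardi \cite{FV} extended to arbitrary languages.

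A \emph{pattern} $P$ is a finite set of formulas over $\Gamma$, which need not have models. We call its atoms \emph{sorts}. An $N$-\emph{lift} of $P$ is a set of formulas of the form $R((\tau_1,i_1),\ldots,(\tau_k,i_k))$, where $R(\tau_1,\ldots,\tau_k)\in P$ and the $(\tau_j,i_j)\in\At(P)\times[N]$ are pairwise distinct. Since relations are non-empty, a lift is a knowledge base. The \emph{excess} of a set $F$ of formulas is
\[
\ex(F)=\sum_{\phi\in F}(\mathrm{arity}(\phi)-1)-|\At(F)|.
\]

\begin{lemma}\label{lem:lift}
For every language $\Gamma$ there is an integer $C_1$ with the following property. Let $P$ be an inconsistent pattern, $M=C_1|P|^2$ and $N\geq M^{5r}$. Then $P$ has an $N$-lift $K$ with $|K|\leq MN$ such that
\begin{enumerate}
\item[(a)] $K-Z$ is inconsistent whenever $|Z|\leq N/2$, and
\item[(b)] every non-empty $F\subseteq K$ without unary formulas and with $u=|\At(F)|\leq N/M^2$ satisfies
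\[
u\geq(\ex(F)+1)\,\frac{\log(N/u)}{4\log M}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $C_0=16r(2d)^r$, $Q=3rC_0|P|$ and $M=4Q^2$. For each $R(\tau_1,\ldots,\tau_k)\in P$ draw $C_0N$ \emph{samples} $R((\tau_1,i_1),\ldots,(\tau_k,i_k))$, with all indices independent and uniform in $[N]$.

A \emph{box} for this formula of $P$ is a product $U_1\times\cdots\times U_k$ with $U_j\subseteq\{\tau_j\}\times[N]$ and $|U_j|\geq N/(2d)$. The expected number of its samples in a given box is at least $16rN$. By the Chernoff bound, there are fewer than $8rN$ with probability at most $\exp(-2rN)$. There are at most $|P|2^{rN}$ boxes in total. So with probability above $1/2$, every box contains at least $8rN$ samples.

Call a set of non-unary samples \emph{bad} if it has $u\leq N/M^2$ atoms and violates the inequality in (b). Its excess $e$ is then non-negative, and
\begin{equation}\label{eq:bad}
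M\leq(N/u)^{1/2},\qquad M^u<(N/u)^{(e+1)/4}.
\end{equation}
If the set has $s$ samples, their arities sum to $s+u+e$, and $u/r\leq s\leq u+e$. Each position of a sample falls into a given set of $u$ atoms with probability at most $u/N$. For given $u$ and $e$, the expected number of bad sets is therefore at most
\begin{align*}
\sum_{u/r\leq s\leq u+e}\binom{r|P|N}{u}\binom{C_0|P|N}{s}\Big(\frac uN\Big)^{s+u+e}
&\leq\sum_{s=1}^{u+e}Q^{u+s}\Big(\frac uN\Big)^{e}
\leq2Q^{2u+e}\Big(\frac uN\Big)^{e}\\
&\leq2^{-u-e}M^{u+e}\Big(\frac uN\Big)^{e}\leq2^{-u-e}N^{1/4}.
\end{align*}
Here the first step uses $\binom ab\leq(3a/b)^b$ and the last uses \eqref{eq:bad}. The sum over $u\geq1$ and $e\geq0$ is at most $2N^{1/4}$. By Markov's inequality, some outcome has at most $4N^{1/4}$ bad sets and at least $8rN$ samples in every box.

Delete one sample from each bad set and let $K$ consist of the remaining formulas. Then (b) holds and every box still contains a sample. A single sample with a repeated atom is a bad set, because it has $e\geq0$ and $u\leq r<M$, and so $N/u>M^{4r}\geq M^{4u}$. Hence $K$ is an $N$-lift.

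For (a), suppose that $|Z|\leq N/2$ and that $\omega:\At(P)\times[N]\to A$ is a model of $K-Z$. Each sort $\tau$ has a set $U_\tau$ of at least $N/(2d)$ atoms outside $Z$ on which $\omega$ takes a constant value $\omega^*(\tau)$. Every $R(\tau_1,\ldots,\tau_k)\in P$ has a remaining sample in the box $U_{\tau_1}\times\cdots\times U_{\tau_k}$. So $\omega^*$ is a model of $P$, a contradiction.
\end{proof}
Since $\sqrt N\leq N/M^2$, item (b) gives for every non-empty $F\subseteq K$ without unary formulas
\begin{equation}\label{eq:sparse}
|\At(F)|\leq\sqrt N\quad\Longrightarrow\quad|\At(F)|\geq\lambda\,(\ex(F)+1),\qquad\text{where }\lambda=\frac{\log N}{8\log M}.
\end{equation}

In the next two propositions, large sets are inconsistent even under deletion, and small sets are consistent even under $\ve$. The resulting bounds on $c^\boxminus$ and $\ell^\boxminus$ therefore hold for every local operator. Choosing $N$ to be a suitable constant fraction of $n$ gives the lower bounds of Theorem~\ref{th:main}.

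\begin{proposition}\label{prop:log}
Suppose that $\Gamma$ does not have width 1. For all large $N$ there is a knowledge base $K$ over $\Gamma$ with $O(N)$ atoms and formulas such that $K-Z$ is inconsistent whenever $|Z|\leq N/2$, and $\ell^{\ve}(K)=\Omega(\log N)$.
\end{proposition}
\begin{proof}
Fix an inconsistent pattern $P$ with an arc consistent family $D$, and let $K$ be the lift from Lemma~\ref{lem:lift}. The domains $D(\tau,i)=D(\tau)$ are arc consistent for $K$.

Let $S$ be an inconsistent subsignature wrt.\ $\ve$, and consider the bipartite graph that joins each atom of $S$ to the formulas containing it. Suppose that this graph is a forest. Root each tree that contains an atom at an atom, and give the root any value from its domain. Moving away from the root, arc consistency lets us choose for each formula $\phi$ an element of $\Mod_D(\phi)$ that agrees with the value of its parent, and this element fixes the values of its children. The values on $S$ show that $S$ is consistent, a contradiction.

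So the graph has a cycle. Let $F$ be the set of formulas on it. None of them is unary, and $|\At(F)|\leq r|F|\leq r|S|$. The incidence graph between $F$ and $\At(F)$ is connected and has a cycle, so $\ex(F)\geq0$. By \eqref{eq:sparse}, $r|S|\geq\min\{\sqrt N,\lambda\}=\Omega(\log N)$.
\end{proof}

For the linear bound we simulate sparse systems of linear equations by gadgets, as is done in \cite{BOT,DK,Fei}.

\begin{proposition}\label{prop:linear}
Suppose that $\Gamma$ does not have bounded width. For all large $N$ there is a knowledge base $K$ over $\Gamma$ with $O(N)$ atoms and formulas such that $K-Z$ is inconsistent whenever $|Z|\leq N/2$, and $\ell^{\ve}(K)=\Omega(N)$.
\end{proposition}
\begin{proof}
Take $\FF$ and $\xi$ from Fact~\ref{fact:affine}. For $b\in\{0,1\}$ let $Y_b=\{y\in\FF^3\mid y_1+y_2+y_3=b\}$, with projections $\pi_1,\pi_2,\pi_3:Y_b\to\FF$. Any two coordinates take all pairs of values on $Y_b$. Hence a function on $Y_b$ that factors through two different projections is constant.

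\emph{An auxiliary language.} On the finite set of all maps $A^{\FF}\to A$ define ternary relations $R_0,R_1$ as follows. We let $(v_1,v_2,v_3)\in R_b$ if $\Gamma$ has a polymorphism $f:A^{Y_b}\to A$ such that
\[
f(h\circ\pi_j)=v_j(h)\quad\text{for all $j$ and $h\in A^\FF$ where $j=1$ or $h$ is non-constant.}
\]
These relations are non-empty, since the three minors of any such polymorphism, for example of a projection, form a tuple.

The pattern $P=\{R_0(\tau,\tau,\tau),R_1(\tau,\tau,\tau)\}$ is inconsistent. To see this, let $(v,v,v)\in R_0\cap R_1$ be witnessed by $f_0$ and $f_1$. For constant $h$ we have $h\circ\pi_j=h\circ\pi_1$. So $v$ is the minor of $f_b$ along $\pi_j$ for all $b$ and $j$. Then $\beta=\sum_{z\in\FF}\xi_v(z)z$ equals $\sum_{y\in Y_b}\xi_{f_b}(y)y_j$ for all $b$ and $j$. Summing over $j$ gives $3\beta=b$ for both $b=0$ and $b=1$, which is impossible.

Let $J$ be the lift of $P$ from Lemma~\ref{lem:lift}, applied to the language $\{R_0,R_1\}$. The number $M$ is a constant here. We call the atoms of $J$ \emph{nodes}, and we also read a formula $E=R_b(x_1,x_2,x_3)$ of $J$ as the \emph{equation} $x_1+x_2+x_3=b$ over $\FF$.

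\emph{The knowledge base.} For such an $E$ and $g\in A^{Y_b}$ define an atom $[E,g]$. If $g=h\circ\pi_j$ for some $j$ and $h$, take the least such $j$ and let $[E,g]$ be the pair $(x_j,h)$. Otherwise let $[E,g]$ be the pair $(E,g)$. The map $g\mapsto[E,g]$ is injective, and $[E,h\circ\pi_j]=(x_j,h)$ whenever $j=1$ or $h$ is non-constant. Put
\[
K_E=\{R([E,g_1],\ldots,[E,g_k])\mid R\in\Gamma,\ (g_1(y),\ldots,g_k(y))\in R\text{ for all }y\in Y_b\}
\]
and $K=\bigcup_{E\in J}K_E$. An interpretation $\omega$ is a model of $K_E$ exactly if $g\mapsto\omega([E,g])$ is a polymorphism. In particular, $[E,g]\mapsto g(y)$ is a model of $K_E$ for each $y\in Y_b$. So $K$ is a knowledge base, and it has $O(N)$ atoms and formulas.

\emph{Repairs are large.} Let $\omega$ be a model of $K-Z$, extended arbitrarily to all pairs $(x,h)$ and $(E,g)$. Let $Z'$ contain the node $x$ for each $(x,h)\in Z$ and one node of $E$ for each $(E,g)\in Z$. If $E$ avoids $Z'$, then $K_E\subseteq K-Z$. Hence assigning to each node $x$ the map $h\mapsto\omega(x,h)$ gives a model of $J-Z'$ over $\{R_0,R_1\}$. By Lemma~\ref{lem:lift}(a), $|Z|\geq|Z'|>N/2$.

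\emph{Conflicts are large.} Let $F\subseteq J$ be a minimal unsolvable system of equations, with $u$ nodes. Each of its nodes occurs in at least two of its equations, as an equation with a private node can always be satisfied last. So $3|F|\geq2u$ and $\ex(F)=2|F|-u\geq u/3$. By Lemma~\ref{lem:lift}(b), either $u>N/M^2$ or $\log(N/u)<12\log M$. In both cases $u>N/M^{12}$.

Now let $S\subseteq\At(K)$ with $|S|\leq N/(3M^{12})$. Let $V$ contain the node $x$ for each $(x,h)\in S$ and the three nodes of $E$ for each $(E,g)\in S$. Then $|V|\leq N/M^{12}$, so the equations with all nodes in $V$ have a solution $\sigma:V\to\FF$. Every other equation has at most two nodes in $V$. Hence each $E\in J$ has a solution $y_E$ that agrees with $\sigma$ on the nodes of $E$ in $V$. Define $\omega$ on $S$ by $\omega(x,h)=h(\sigma(x))$ and $\omega(E,g)=g(y_E)$. For every $E$, the model $[E,g]\mapsto g(y_E)$ of $K_E$ agrees with $\omega$ on $S\cap\At(K_E)$. So $S$ is consistent wrt.\ $\ve$.
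\end{proof}

This completes the proof of Theorem~\ref{th:main}. The classical setting, in which conflicts and repairs are sets of formulas, behaves in the same way.

\begin{corollary}\label{cor:subsets}
Consider the knowledge bases over $\Gamma$ with at most $n$ formulas from which more than $\eps n$ formulas must be deleted to restore consistency. Theorem~\ref{th:main} remains true if $\Lambda^\boxminus_\Gamma(n,\eps)$ is replaced by the maximum, over these knowledge bases, of the size of a smallest inconsistent subset.
\end{corollary}
\begin{proof}
For the upper bounds, weight each atom by the number of formulas containing it. There are at most $rn$ atoms and $W\leq rn$. Apply Theorem~\ref{th:alg} with $\eps/r$. In its second outcome, $K-Z$ would be consistent and lack at most $\eps n$ formulas, so the first outcome occurs.

For the lower bounds, take $K$ from Proposition~\ref{prop:log} or~\ref{prop:linear}. It has $O(N)$ formulas. If deleting $t$ formulas restores consistency, then picking one atom from each gives a set $Z$ with $K-Z$ consistent, so $t>N/2$. Finally, every inconsistent $F\subseteq K$ satisfies $r|F|\geq|\At(F)|\geq\ell^{\ve}(K)$.
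\end{proof}

\section{Tightness of the upper bounds}\label{sec:tight}
For odd cycles and 2-CNF formulas, a fixed power of $\log n$ suffices for every fixed $\eps$. We now show that this fails for bounded width in general. Let $\Gamma_3$ be the language on $\{0,1,2\}$ with the unary relations $\{2\}$ and $\{0,1\}$ and the relation
\[
R=\{(x,y,z)\mid\text{if }z=2\text{ then }(x,y)\in\{(0,1),(1,0),(2,2)\}\}.
\]
Thus $z=2$ switches on an edge $xy$, and an odd cycle of such edges forces the value $2$ on its whole component.

This language has bounded width by Fact~\ref{fact:affine}. To see this, let $f$ return $2$ if all its arguments are $2$. Otherwise let it return the majority value among the arguments different from $2$, with ties decided by the first of them. For every arity at least $3$, this is a weak near-unanimity operation that preserves the unary relations. It also preserves $R$. If it returns $2$ in the third coordinate, then all tuples have $z=2$, so the first two coordinates have their $2$s in the same places and are complementary elsewhere.

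Let $\Gamma_H$ be the propositional Horn language given by $x$, $\neg x$ and $x\wedge y\to z$. It has width 1.

\begin{theorem}\label{th:tight}
Let $\boxminus$ be local, let $n$ be larger than an absolute constant and let $\eps\leq1/12$.
\begin{enumerate}
\item If $\eps\geq1/\log n$, then $\Lambda^\boxminus_{\Gamma_H}(n,\eps)\geq2^{1/(12\eps)}$.
\item If $\eps\geq\log\log n/\log n$, then $\Lambda^\boxminus_{\Gamma_3}(n,\eps)\geq(\log n)^{1/(12\eps)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k=\lfloor1/(3\eps)\rfloor-1$ and $N=\lfloor n/(k+1)\rfloor$. Then $1/(6\eps)\leq k\leq1/(3\eps)\leq\log n$ and $N/2\geq\eps n$. We use sorts $\tau_0,\ldots,\tau_k$ and the inconsistent patterns
\begin{align*}
P_H&=\{\tau_0,\ \neg\tau_k\}\cup\{\tau_{i-1}\wedge\tau_{i-1}\to\tau_i\mid i\in[k]\},\\
P_3&=\{\tau_0\in\{2\},\ \tau_k\in\{0,1\}\}\cup\{R(\tau_i,\tau_i,\tau_{i-1})\mid i\in[k]\}.
\end{align*}
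In both cases $M=O(\log^2n)$, so Lemma~\ref{lem:lift} applies and $\lambda=\Omega(\log n/\log\log n)$. The lift $K$ has at most $n$ atoms and $c^\boxminus(K)>N/2\geq\eps n$.

Quantifying any one atom of a formula of $K$ gives a tautology, so $K\ve Z$ is equivalent to $K-Z$. Hence $\ell^\boxminus(K)$ is the least value of $|\At(F)|$ over the inconsistent sets $F\subseteq K$. Both claimed bounds are at most $n^{1/12}\leq\sqrt N$. So it suffices to consider an inconsistent $F$ with $|\At(F)|\leq\sqrt N$, and \eqref{eq:sparse} applies to its non-empty subsets of ternary formulas.
\begin{enumerate}
\item Forward chaining in $F$ derives an atom of sort $\tau_k$. Choose a derivation of it that uses exactly one rule for each of its atoms of sort other than $\tau_0$, and in which every atom but the last is a premise of a rule. Let $a_i$ be the number of its atoms with sort in $\{\tau_i,\ldots,\tau_k\}$, so $a_k=1$. For $i\geq1$, the $a_i$ rules for these atoms mention exactly $a_{i-1}$ atoms and have excess $2a_i-a_{i-1}$. By \eqref{eq:sparse}, $a_{i-1}\geq\lambda(2a_i-a_{i-1})$. As $\lambda\geq3$, this gives $a_{i-1}\geq\frac32a_i$. Hence $|\At(F)|\geq a_0\geq2^{k/2}\geq2^{1/(12\eps)}$.

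\item Let $V_0$ be the set of atoms $x$ for which $F$ contains the formula $x\in\{2\}$. For $i=1,\ldots,k$, form a multigraph $G_i$ on the atoms of sort $\tau_i$ with an edge $xy$ for each $R(x,y,z)\in F$ with $z\in V_{i-1}$. Let $V_i$ be the set of vertices in the non-bipartite components of $G_i$. Let $F_i\subseteq F$ be the set of edges in these components, and let $t_i=|F_i|$. Each of these components has a cycle, so $|V_i|\leq t_i$.

Give the value $2$ to all atoms in $V_0\cup\cdots\cup V_k$ and the value $0$ to the other atoms of sort $\tau_0$, and colour the bipartite components properly with $0$ and $1$. If $V_k$ were empty, this would be a model of $F$. So $t_k\geq1$, and hence $t_i\geq1$ for all $i\in[k]$.

The set $F_k$ has at most $|V_k|+t_k\leq2t_k$ atoms, so its excess is non-negative and \eqref{eq:sparse} gives $t_k\geq\lambda/2$. Let $2\leq i\leq k$. The third atoms of the formulas in $F_i$ lie in $V_{i-1}$, and therefore
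\[
|\At(F_i\cup F_{i-1})|\leq|V_i|+|V_{i-1}|+t_{i-1}\leq t_i+2t_{i-1},\qquad\ex(F_i\cup F_{i-1})\geq t_i .
\]
By \eqref{eq:sparse}, $t_i+2t_{i-1}\geq\lambda t_i$, that is, $t_{i-1}\geq t_i(\lambda-1)/2$. Finally $|\At(F_1)|\geq t_1$, since otherwise $\ex(F_1)>|\At(F_1)|$, contrary to \eqref{eq:sparse}. Altogether
\[
|\At(F)|\geq t_1\geq\Big(\frac{\lambda-1}{2}\Big)^k\geq(\log n)^{k/2}\geq(\log n)^{1/(12\eps)}.\qedhere
\]
\end{enumerate}
\end{proof}
Both ranges of $\eps$ extend to the point where the bound is polynomial in $n$. Item~2 also shows that the factor $\log\log n$ in Corollary~\ref{cor:upper} cannot be removed.

\section{Application to inconsistency measurement}\label{sec:im}
Knight's measure $I_\eta(K)$ is the least $\alpha$ for which some probability distribution on interpretations gives every formula of $K$ probability at least $1-\alpha$ \cite{Knight}. A minimal inconsistent set of $t$ formulas has $I_\eta=1/t$. Our results say how much of this survives when many large conflicts overlap.

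\begin{corollary}\label{cor:knight}
Let $K$ be an inconsistent knowledge base over $\Gamma$ with $n\geq4$ atoms, and let $t$ be the size of its smallest inconsistent subset. Then $I_\eta(K)=O(1/\log t)$ if $\Gamma$ has width 1, and $I_\eta(K)=O(\log\log n/\log t)$ if $\Gamma$ has bounded width. If $\Gamma$ does not have bounded width, there are arbitrarily large such $K$ with $t=\Omega(n)$ and $I_\eta(K)=\Omega(1)$.
\end{corollary}
\begin{proof}
Let $\Gamma$ have bounded width. Since $t\geq2$, we can choose $\eps>0$ with $\kappa(n,\eps)=\sqrt t<t$. This $\eps$ has the claimed order, and we may assume $\eps<1$. Given a probability distribution $\mu$ on $K$, let $w(x)$ be the probability of the set of formulas containing $x$, so $W\leq r$. The first outcome of Theorem~\ref{th:alg} is impossible. The second gives a model of $K-Z$, and the formulas it violates have total probability at most $w(Z)\leq r\eps$. As $\mu$ was arbitrary, the minimax theorem gives $I_\eta(K)\leq r\eps$.

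For the last claim take $K$ from Proposition~\ref{prop:linear}. By the proof of Corollary~\ref{cor:subsets}, $t=\Omega(N)$ and every interpretation violates more than $N/2$ of its $O(N)$ formulas.
\end{proof}

Thimm and Ribeiro \cite{TR} propose the measure $I^\boxminus_{\text{MISig-C}}(K)$, the sum of $1/|S|$ over all minimal inconsistent subsignatures $S$. For bounded width, it bounds the number of atoms that have to be forgotten, and a family of disjoint conflicts certifies the bound.

\begin{corollary}\label{cor:packing}
Let $\Gamma$ have bounded width, let $K,n,\eps$ be as in Theorem~\ref{th:alg}, and let $\kappa=\kappa(n,\eps)$ with a large enough constant $C$. In time polynomial in $n$ and $1/\eps$ one can compute pairwise disjoint inconsistent subsignatures $S_1,\ldots,S_\nu$ wrt.\ $\ve$, each of size at most $\kappa$, and a set $Z$ of at most $\kappa\nu+\eps n$ atoms such that $K\ve Z$ is consistent. In particular,
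\[
\nu\ \leq\ c^{\ve}(K)\ \leq\ \kappa\nu+\eps n\ \leq\ \kappa^2\,I^{\ve}_{\text{\rm MISig-C}}(K)+\eps n .
\]
\end{corollary}
\begin{proof}
By Fact~\ref{fact:closure} we may close $\Gamma$ under identifying and projecting coordinates, keeping the non-empty relations of positive arity. Variable elimination then produces knowledge bases over $\Gamma$, once formulas without atoms are dropped. Apply Theorem~\ref{th:alg} with unit weights. If it returns $F$, record $\At(F)$, eliminate these atoms and repeat. When it returns a set of atoms, let $Z$ be the union of this set and all recorded sets.

Eliminating atoms in stages is equivalent, formula by formula, to eliminating them at once. So $K\ve Z$ is consistent and each recorded set is an inconsistent subsignature of $K$. Every repair meets each $S_i$, which gives the first inequality. Each $S_i$ contains a non-empty minimal inconsistent subsignature, which gives the last.
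\end{proof}

\section{Relation to paraconsistent reasoning}\label{sec:lp}
For propositional languages the three cases can be read off from the formulas. Call $\Gamma$ \emph{Horn}, \emph{dual Horn} or \emph{Krom} if all its relations are definable by conjunctions of clauses with, respectively, at most one positive literal, at most one negative literal, or at most two literals. Call it \emph{trivial} if one constant interpretation satisfies all formulas over $\Gamma$.

\begin{corollary}\label{cor:boolean}
Let $\Gamma$ be propositional, let $\boxminus$ be local, and let $n$ and $\eps$ be as in Theorem~\ref{th:main}.
\begin{enumerate}
\item If $\Gamma$ is trivial, Horn or dual Horn, then $\Lambda^\boxminus_\Gamma(n,\eps)\leq2^{O(1/\eps)}$.
\item Otherwise, if $\Gamma$ is Krom, then $\Omega(\log n)\leq\Lambda^\boxminus_\Gamma(n,\eps)\leq O(\eps^{-1}\log^2n)$.
\item In all other cases, $\Lambda^\boxminus_\Gamma(n,\eps)=\Theta(n)$.
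\end{enumerate}
\end{corollary}
\begin{proof}
It is well known that the languages in item~1 are the propositional languages of width 1, and that those in items~1 and~2 are the ones of bounded width, see \cite{BKW,DK}. So only the upper bound in item~2 remains. It follows by the argument of \cite{KPRT}. Let $G$ be the implication graph of all clauses with at most two literals that are entailed by a single formula of $K$ containing their atoms. Apply Lemma~\ref{lem:regions} with unit weights, $m=U=2n$ and $\delta=\eps/2$. If some component of $G-X$ contains both $x$ and $\neg x$, the two short paths between them give an inconsistent subset of $O(\eps^{-1}\log^2n)$ formulas. Otherwise let $Z$ be the set of atoms of the literals in $X$, so $|Z|\leq\eps n$. The clauses avoiding $Z$ are then consistent \cite{APT}. They are equivalent to $K\ve Z$, because projections of Krom relations are Krom.
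\end{proof}

In Priest's logic \cite{Priest}, an atom may take the third value \emph{both}. By \cite[Section~8]{TR}, $K$ has a three-valued model that gives this value to exactly the atoms in $Z$ if and only if $K\na Z$ is consistent. So $c^{\na}(K)$ is the least number of paradoxical atoms in a model, known as the \emph{contension} of $K$ \cite{GH}. Corollary~\ref{cor:boolean} thus says for which finite languages a contension linear in $n$ always has a short classical explanation. For parity constraints on three atoms it need not have one, even though consistency is decidable in polynomial time.

In the absence of small conflicts, the paradoxes can moreover be spread evenly. A three-valued model is \emph{minimal} if its set of paradoxical atoms is minimal under inclusion.

\begin{corollary}
Let $\Gamma$ be a propositional language of bounded width, let $K,n,\eps$ be as in Theorem~\ref{th:alg}, and suppose that $\ell^{\na}(K)>\kappa(n,\eps)$. Then there is a probability distribution on the minimal three-valued models of $K$ under which each atom is paradoxical with probability at most $\eps$.
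\end{corollary}
\begin{proof}
Let $w$ be any probability distribution on $\At(K)$. The first outcome of Theorem~\ref{th:alg} is excluded, so there is $Z$ with $w(Z)\leq\eps$ such that $K\ve Z$, and hence $K\na Z$, is consistent. Some minimal model has all its paradoxical atoms in $Z$. The claim follows from the minimax theorem.
\end{proof}

\section{Summary and conclusion}\label{sec:conc}
We gave a quantitative counterpart of the hitting set duality of Thimm and Ribeiro \cite{TR}. Over a finite language on a finite domain, suppose that a small constant fraction of the signature has to be forgotten. Then the worst-case size of the smallest conflict is bounded, polylogarithmic or linear. The width of the language decides the case, whichever local forgetting operator is used and whether conflicts are sets of atoms or of formulas.

Our proofs draw on several earlier ideas. The rounds in Section~\ref{sec:upper} are Kozik's singleton linear arc consistency \cite{Kozik}, restricted to short walks. Cutting at a round in which little changes resembles the threshold arguments for almost satisfiable Horn and width~1 instances \cite{Zwick,KOTYZ,DK}. The dynamics on pairs of an atom and a set of values goes back to the Prague instances of Barto and Kozik \cite{BK14,BK16}. Observation~(i) in Lemma~\ref{lem:key} corresponds to one of their axioms, and Brady \cite{BradyNotes} studies weaker conditions of this kind. Yoshida's tester \cite{Yoshida} also combines domain reduction with graphs on such pairs. Bodirsky and Kr\'al' \cite{BodKral} determine which fraction of the formulas can be satisfied when there are no conflicts of large constant size. Barto and Kozik \cite{BK16} show that, for bounded width, an almost satisfying interpretation can be found efficiently if a sufficiently good one exists. Theorem~\ref{th:alg} instead derives the existence of a good interpretation from the absence of small conflicts.

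We have not determined the exact growth for each individual language in the middle case. By Corollary~\ref{cor:boolean} and Theorem~\ref{th:tight}, the exponent of $\log n$ stays bounded as $\eps\to0$ for some of these languages and grows like $1/\eps$ for others. It would be interesting to characterise the languages of the first kind. Another open direction is the case of infinite domains, such as the calculi used in temporal and spatial reasoning.

\end{document}
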